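# Sharp extrapolation of treatment strategies under nonignorable visit processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins, Orellana and Rotnitzky showed that the expected utility of a dynamic treatment regime can be extrapolated from one health-care system to a second, even when visits in the first are nonignorable. Their theorem requires known visit probabilities in the second system, a positivity condition, and that the second system never sees a patient in a week in which the first would not. They left open the size of the bias when this last condition fails. We remove all three requirements. We keep their assumptions of consistency, sequentially randomized treatment, no direct effect of visits, and a common distribution of counterfactuals. We suppose that the utility is bounded and that the second system's visit probabilities lie in known, possibly vacuous, bands. For every regime with finitely many treatments and decision times, with discrete or continuous covariates, we determine the exact end points of the identified interval. We also give a necessary and sufficient condition for point identification, and closed forms in two special cases.

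KEY WORDS: dynamic regime; causal inference; nonignorable visit process; partial identification; duality

## 1. INTRODUCTION

This paper asks how much a database from one health-care system can tell us about a treatment strategy in another system, whose patients are seen at different times. As in Robins, Orellana and Rotnitzky [1], the decision when to start highly active antiretroviral therapy (HAART) provides the running example. Two possible strategies are:

- Start HAART at the first visit at which the CD4 count is below 350.
- Start HAART at the second of two consecutive visits at which it is below 350.

Both act on measured counts, so their expected utilities depend on when patients come to the clinic. Patients often come for unrecorded reasons related to their health. The visit process is then nonignorable.

The main result of [1], Theorem 7.1, identifies the expected utility in a target population without any model for visits in the study population. In exchange it needs three conditions. The target visit probabilities must be known functions of what the study system would have recorded. There must be *no new visits*: a subject cannot be seen in the target system in a week in which the study system would not have seen him. Finally, a positivity condition must hold. The authors acknowledge that the second condition will hardly ever be exactly true. They leave open how to quantify the resulting bias and how to specify the target visit probabilities.

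Later work on monitoring without direct effects has developed point identification and estimation when monitoring is ignorable [2–5], or follows an identifying missing data model [5]. The closest results on bounds concern different problems. Manski [6] bounded the outcome of an unknown rule for a single treatment decision. Shahn [7], using a coupling of Lai and Robbins [8], obtained sharp bounds under positivity for a sequential oracle who knows all of a subject's counterfactuals. Han [9] used instruments and linear programming to compare regimes. Alvarez and Ferrando [10] obtained sharp bounds on finite state spaces when each unmeasured confounder acts at one stage only. In our problem the rule is known, but it reads unrecorded covariates at random times and may remember them indefinitely. To our knowledge, its sharp bounds have not been determined before.

Section 2 gives a small example, and Section 3 states our assumptions. These are the remaining assumptions of [1], together with a bounded utility and known bands for the target visit probabilities. Section 4 contains the main result, which gives the sharp bounds, characterizes point identification, and includes Theorem 7.1 of [1] as a special case. Section 5 derives closed forms, and Section 6 discusses estimation. The underlying duality theorem is proved in Appendix A.

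## 2. POTENTIAL BIAS FROM NEW VISITS

Suppose that in the study population nobody is seen or treated in week 0. In week 1 everyone is seen, has a low CD4 count, and is randomized to HAART or no HAART. The counterfactual utilities $Y_1$ and $Y_0$ are each uniform on $[0,1]$. In the target population everyone is seen in week 1, and a randomly chosen fraction $\rho$ is also seen in week 0. The regime starts HAART after two consecutive low counts.

Let $B$ indicate a low count in week 0. The study data say nothing about $B$. The expected utility in the target is

$$\theta=\tfrac12+\rho\,E[B(Y_1-Y_0)].$$

An analysis that suppresses the new visits reports $1/2$. Maximizing and minimizing over $B$ separately in each treatment arm gives the bounds $1/2\pm\rho/2$.

These bounds are twice as wide as necessary, because they ignore that $B$ has the same distribution in both arms. To use this fact, subtract $B/2$ from one arm and add it to the other before maximizing:

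$$B(Y_1-Y_0)=B(Y_1-\tfrac12)+B(\tfrac12-Y_0)\le (Y_1-\tfrac12)^++(\tfrac12-Y_0)^+ .$$

The right side has mean $1/4$. Equality holds when $Y_0=1-Y_1$ and $B=I(Y_1>1/2)$. By symmetry, the sharp bounds are $1/2\pm\rho/4$. We shall show that a transfer between treatment arms of this kind always yields the sharp bounds.

## 3. A FORMALIZATION

### 3.1. The data and the two populations

Weeks are indexed by $k=0,\dots,K$, and overbars denote histories. Treatment $A(k)$ takes values in a finite set $\mathscr A$. Let $L(k)=(T(k),H(k))$, where $T(k)$ indicates a study visit in week $k$ and $H(k)$ is health status. (Our index for $T$ is shifted by one from that of [1].) Health status takes values in a standard Borel space, such as $\mathbb R^p$. The end point $L(K+1)$ is the utility $Y$, which may take any value in $[0,1]$.

The recorded part of $L(k)$ is $X(k)=(1,H(k))$ if $T(k)=1$, and $X(k)=(0,?)$ otherwise. The utility is always recorded, so $X(K+1)=Y$. We observe $O=(\bar A,\bar X)$.

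For each treatment history $s=\bar a(k-1)$, $0\le k\le K+1$, let $L_s$ be the counterfactual value of $L(k)$. The histories $s$ form a finite tree whose root is the empty history. Write $L_{\overline{\mathscr A}}$ for the collection of all $L_s$. Its law is unrestricted, so study visits may depend arbitrarily on health and prognosis. The following assumptions are taken from [1].

*Consistency (C):* $L(k)=L_{\bar A(k-1)}$.

*Treatment sequential randomization (TR-SR):* In the study population,
$$\mathrm{pr}[A(k)=a\mid \bar A(k-1),L_{\overline{\mathscr A}}]=\pi_k(a\mid\bar A(k-1),\bar X(k)).$$

*No direct effect and common law (NDE):* Visits affect health and utility only through treatment, and $L_{\overline{\mathscr A}}$ has the same law in both populations.

In the target population, $T^\ddagger(k)$ indicates a visit and $X^\ddagger(k)$ is what that visit process records. Treatment follows a known Borel regime, $A(k)=d_k(\bar A(k-1),\bar X^\ddagger(k))$. There $T(k)$ denotes the visit that the study system would have produced under the same treatments. A *new visit* is a week with $T^\ddagger(k)=1$ and $T(k)=0$.

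*Visit band assumption (VB):* There are known Borel functions $0\le g_k^-\le g_k^+\le1$ of $(\bar A(k-1),\bar T^\ddagger(k-1),\bar L(k))$ such that, in the target population,

$$g_k^-\le \mathrm{pr}[T^\ddagger(k)=1\mid \bar A(k-1),\bar T^\ddagger(k-1),L_{\overline{\mathscr A}}]\le g_k^+ . \tag{1}$$

The band $[0,1]$ imposes no restriction. The visit process (VP) assumption of [1] is the case in which $g_k^-=g_k^+$, this common value depends on $\bar L(k)$ only through $(\bar X(k-1),T(k))$, and it vanishes when $T(k)=0$. The last requirement is the no new visit (NNV) assumption. Given VP and their convention that treatment changes only at visits, the restricted positivity (RP) assumption of [1] implies that the target almost surely never receives a treatment for which $\pi_k=0$. We assume neither VP nor RP.

Let $\theta$ be the mean of $Y$ in the target population. The *identified set* $\Theta$ consists of the values of $\theta$ in all models that satisfy C, TR-SR, NDE and VB and generate the given law of $O$. We say that $\theta$ is *identified* if $\Theta$ is a single point.

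### 3.2. Counterfactual records

Fix Borel versions of the $\pi_k$. Define $X_s$ to be the recorded part of $L_s$, provided each treatment in $s$ has positive propensity given the treatments and records before it. Otherwise set $X_s=\dagger$. The sequence $\bar X_{\bar a}$ of these variables along a full history $\bar a$ is the *record* under $\bar a$. A record is *complete* if it contains no $\dagger$.

Let $p_\emptyset$ be the law of $X(0)$. Let $p_{\bar a(k)}(\cdot\mid\bar x(k))$ be the observed conditional law of $X(k+1)$ if $\bar x(k)$ contains no $\dagger$ and $a(k)$ has positive propensity. Otherwise let it be the point mass at $\dagger$. Composing these kernels along $\bar a$ gives a probability measure $\mu_{\bar a}$ on records. It is the g-formula, stopped at the first positivity failure.

Integrals against $\mu$ are inverse probability weighted means. Let $W(k)=1/\prod_{j\le k}\pi_j(A(j)\mid\bar A(j-1),\bar X(j))$, $W(-1)=1$ and $W=W(K)$. Splitting records at their first $\dagger$ gives, for bounded measurable $\phi_{\bar a}$,

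$$\sum_{\bar a}\int\phi_{\bar a}\,d\mu_{\bar a}
=E\Big[W\phi_{\bar A}(\bar X)+\sum_{k=0}^K W(k-1)\sum_{\bar a\in\mathscr N_k}\phi_{\bar a}(\bar X(k),\dagger,\dots,\dagger)\Big]. \tag{2}$$

Here $\mathscr N_k$ contains the $\bar a$ with $\bar a(k-1)=\bar A(k-1)$ and $\pi_k(a(k)\mid\bar A(k-1),\bar X(k))=0$.

### 3.3. Unrecorded variables

We collect what a record does not reveal in a variable $u(k)=(\tilde l(k),\xi(k))$.

The component $\tilde l(k)$ ranges over the sample space of $L(k)$ and fills the gaps in the record. The pair $(x(k),u(k))$ determines a *completion* $l(k)$. It equals $x(k)$ at a visit or a recorded end point, $(0,\tilde h(k))$ if $x(k)=(0,?)$, and $\tilde l(k)$ if $x(k)=\dagger$. We write $y=l(K+1)$.

The component $\xi(k)$, present for $k\le K$, has one coordinate $\xi(k;\bar t(k-1))\in[0,1]$ for each target visit history. It locates the visit probability within its band:
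$$g_k=g_k^-+\xi(k;\bar t(k-1))\,(g_k^+-g_k^-).$$
The bands are evaluated at $\bar a(k-1)$, $\bar t(k-1)$ and the completion. Define

$$\Gamma_{\bar a}(\bar x,\bar u)=\sum_{\bar t\in\{0,1\}^{K+1}}\ \prod_{k=0}^K g_k^{t(k)}(1-g_k)^{1-t(k)}\,I\{a(k)=d_k(\bar a(k-1),\bar x^{\bar t}(k))\}, \tag{3}$$

where $\bar x^{\bar t}$ displays the completed health status in exactly the weeks with $t(j)=1$. Thus $\Gamma_{\bar a}$ is the probability that a subject with these values receives $\bar a$ in the target system. It does not involve $x(K+1)$ or $u(K+1)$. For any values $(x_s,u_s)$ on the tree, the $\Gamma_{\bar a}$ sum to one. Put $R_{\bar a}=\Gamma_{\bar a}\,y$.

Let $\mathscr C$ be the set of joint laws of $\{(X_s,U_s)\}_s$ under which $\bar X_{\bar a}\sim\mu_{\bar a}$ for every $\bar a$. Nothing else is required. In particular, $U_s$ may depend on later records and on records under other treatments.

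**Lemma 3.1**

Under C, TR-SR, NDE and VB,
$$\Theta=\Big\{\sum_{\bar a}E_Q[R_{\bar a}(\bar X_{\bar a},\bar U_{\bar a})]:Q\in\mathscr C\Big\}.$$

*Proof*

Take a model that generates the observed law. Its treatment probabilities agree almost surely with our versions $\pi_k$. By C and TR-SR, $\mathrm{pr}[\bar A(k-1)=s\mid L_{\overline{\mathscr A}}]$ is the product of the propensities along $s$. This product is positive exactly when $X_s\ne\dagger$. Dividing the observed law on $\{\bar A(k-1)=s\}$ by it shows that the record follows the g-formula up to its first $\dagger$. The position of that $\dagger$ is determined by the earlier entries. Hence $\bar X_{\bar a}\sim\mu_{\bar a}$.

Set $\tilde L_s=L_s$, and let $\xi_s$ give the positions of the true probabilities (1) in their bands, taking zero where a position is undefined. Then $\Gamma_{\bar a}$ is the target probability of $\bar A=\bar a$ given $L_{\overline{\mathscr A}}$. By NDE, $\theta=\sum_{\bar a}E[R_{\bar a}]$.

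Conversely, take $Q\in\mathscr C$ and define $L_s$ as the completion of $(X_s,U_s)$. By induction along the tree, the records constructed from $L_{\overline{\mathscr A}}$ equal the $X_s$ almost surely. Using independent random numbers, generate study treatments from $\pi_k$ and target visits from $g_k$. Then C, TR-SR and NDE hold, and $O$ has the given law. The probability in (1) is an average over $\xi$ of numbers in the band, so VB holds. The target mean is $\sum_{\bar a}E_Q[R_{\bar a}]$. □

## 4. EXTRAPOLATION UNDER ARBITRARY VISIT PROCESSES

We first define the transfers anticipated in Section 2. A family $\Lambda=\{\Lambda_{\bar a}(\bar x(K),\bar u(K))\}$ is *balanced* if there are bounded Borel functions $\Lambda_k(\bar a(k),\bar x(k),\bar u(k))$ such that

$$\Lambda_{-1}=0,\qquad \sum_{a(k)\in\mathscr A}\Lambda_k=\Lambda_{k-1}\quad(0\le k\le K),\qquad \Lambda_K=\Lambda. \tag{4}$$

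Summing over $a(K)$, then over $a(K-1)$, and so on shows that $\sum_{\bar a}\Lambda_{\bar a}(\bar X_{\bar a},\bar U_{\bar a})=0$ for every subject.

We also need a condition that involves only the observed law, the regime and the bands.

*Unrecorded irrelevance (UI):* For every $\bar a$ and $\mu_{\bar a}$-almost every $\bar x$, the function $\Gamma_{\bar a}(\bar x,\cdot)$ is constant, and the constant is zero if $\bar x$ is incomplete.

**Theorem 4.1**

Suppose that C, TR-SR, NDE and VB hold, $\mathscr A$ is finite and $Y\in[0,1]$.

(a) The identified set is an interval with end points

$$\theta^+=\min_{\Lambda}\sum_{\bar a}\int\sup_{\bar u}\,(R_{\bar a}-\Lambda_{\bar a})(\bar x,\bar u)\,\mu_{\bar a}(d\bar x), \tag{5}$$

$$\theta^-=\max_{\Lambda}\sum_{\bar a}\int\inf_{\bar u}\,(R_{\bar a}-\Lambda_{\bar a})(\bar x,\bar u)\,\mu_{\bar a}(d\bar x). \tag{6}$$

Here $\Lambda$ ranges over balanced families, and both extrema over $\Lambda$ are attained.

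(b) $\theta$ is identified if and only if there is a balanced $\Lambda$ such that, for every $\bar a$ and $\mu_{\bar a}$-almost every $\bar x$, $R_{\bar a}-\Lambda_{\bar a}$ does not depend on $\bar u$.

(c) If UI holds, then $\theta$ is identified and

$$\theta=E[W\,\Gamma_{\bar A}(\bar X)\,Y]. \tag{7}$$

Conversely, if the observed conditional law of $Y$ given $(\bar A,\bar X(K))$ is almost surely not a point mass, then UI is necessary for identification.

*Proof*

(a) The set $\mathscr C$ is convex, so $\Theta$ is an interval by Lemma 3.1. Theorem A.1, applied to $R$ and to $-R$, gives (5) and (6). The integrands are universally measurable by fact (F3) of Appendix A.

(b) If such a $\Lambda$ exists, then for every $Q\in\mathscr C$,
$$\sum_{\bar a} E_Q[R_{\bar a}]=\sum_{\bar a}\int(R_{\bar a}-\Lambda_{\bar a})\,d\mu_{\bar a},$$
which does not depend on $Q$.

Conversely, suppose $\theta$ is identified. Let $\Lambda$ attain (5), and let $\phi_{\bar a}$ be a Borel function equal $\mu_{\bar a}$-almost everywhere to $\sup_{\bar u}(R_{\bar a}-\Lambda_{\bar a})$. For every $Q\in\mathscr C$,
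$$\sum_{\bar a}E_Q[\phi_{\bar a}-(R_{\bar a}-\Lambda_{\bar a})]=\theta^+-\theta=0.$$
Each integrand is almost surely nonnegative, so each vanishes almost surely.

Suppose that, for some $\bar a$, the records $\bar x$ admitting a $\bar u$ with $R_{\bar a}-\Lambda_{\bar a}<\phi_{\bar a}$ had positive measure. By (F3), choose such a $\bar u(\bar x)$ measurably, and extend it by a constant to all other records. Generate the $X_s$ down the tree from the kernels $p_s$. Set $\bar U_{\bar a}=\bar u(\bar X_{\bar a})$ and let the remaining $U_s$ be constant. This gives a law in $\mathscr C$ under which one integrand is positive with positive probability, a contradiction.

(c) Under UI, the condition in (b) holds with $\Lambda=0$, and (2) gives (7).

For the converse, take $\Lambda$ as in (b). On an incomplete record, $y$ is a coordinate of $u(K+1)$, and neither $\Gamma_{\bar a}$ nor $\Lambda_{\bar a}$ depends on that coordinate. Since $\Gamma_{\bar a}y-\Lambda_{\bar a}$ is free of $\bar u$, we must have $\Gamma_{\bar a}=0$.

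On complete records, $\mu_{\bar a}$ is equivalent to the observed law on $\{\bar A=\bar a\}$. By nondegeneracy and Fubini's theorem, almost every $\bar x(K)$ leading to a complete record therefore admits two values $y\ne y'$ for which both $\Gamma_{\bar a}y-\Lambda_{\bar a}$ and $\Gamma_{\bar a}y'-\Lambda_{\bar a}$ are free of $\bar u$. Subtracting shows that $\Gamma_{\bar a}$ is free of $\bar u$. □

**Corollary 4.1**

In the setting of [1], VP and RP imply UI, and (7) is the formula of their Theorem 7.1.

*Proof*

Let $\Gamma_{\bar a(k)}$ be (3) with $K$ replaced by $k$. Under VP every term containing a new visit vanishes. Hence $\Gamma_{\bar a(k)}$ is a function of $\bar x(k)$ alone whenever $\bar x(k)$ contains no $\dagger$. Taking $k=K$ proves UI for complete records.

Suppose instead that $a(k)$ is the first treatment with zero propensity. Then $\Gamma_{\bar a}\le\Gamma_{\bar a(k)}(\bar x(k))$ for all $\bar u$, and the right side is almost everywhere zero by RP. Finally, $W\Gamma_{\bar A}$ is the weight $U^\dagger$ of [1]. An integrable but unbounded utility is covered by applying (7) to the indicators $I(Y\le c)$. □

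*Remark 1*

UI is strictly weaker than VP and RP together. For example, suppose that quarterly reviews occur with certainty in both systems, that the regime uses only those reviews, and that positivity holds. Then UI holds however many new visits the target adds between reviews, and even if their probabilities are unknown.

*Remark 2*

Suppose $g_k^-=g_k^+$, and let regimes $d$ and $d'$ share this visit process. The construction in Lemma 3.1 then applies to both regimes at once. Theorem A.1, applied to $\pm(R^d-R^{d'})$, gives sharp bounds on the difference of their expected utilities. These are the bounds needed to decide whether the data rank one regime above the other.

## 5. SPECIAL CASES

### 5.1. Special case 1: when to start

Let $\mathscr A=\{0,1\}$ and $a(-1)=0$. Assume the following.

1. In the study population, treatment changes only at visits.
2. The regime never stops treatment. There is a value $h^*$, such as a very low CD4 count, at which it starts treatment at any visit, whatever the earlier findings.
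3. The bands depend on $\bar L(k)$ only through its recorded part, and $g_k^-=g_k^+$ when $T(k)=1$.

Thus new visits are allowed, and only bounds on their probabilities are needed.

For complete records, define $\Gamma^0_{\bar a}(\bar x)$ by (3) with $g_k=g_k^+$, omitting every $\bar t$ that has a new visit in a week with $a(k-1)=0$. By conditions 2 and 3, this is a function of the record alone. Put $N=W\Gamma^0_{\bar A}(\bar X)$.

**Corollary 5.1**

Under the assumptions of Theorem 4.1 and conditions 1–3,

$$\Theta=\big[\,E(NY),\ E(NY)+1-E(N)\,\big]. \tag{8}$$

*Proof*

If $\bar a$ stops treatment, then $\Gamma_{\bar a}=\Gamma_{\bar a}^0=0$. Otherwise, the factors for weeks after treatment starts sum to one in both expressions. In the terms retained in $\Gamma^0_{\bar a}$, each remaining week without a study visit contributes $1-g_k\ge1-g_k^+$ to $\Gamma_{\bar a}$, and all other factors agree. Hence $\Gamma_{\bar a}\ge\Gamma^0_{\bar a}$ on complete records, for every $\bar u$. Lemma 3.1, equation (2) and $\sum_{\bar a}\Gamma_{\bar a}=1$ now give
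$$\theta\ge E(NY),\qquad 1-\theta\ge E\{N(1-Y)\}.$$

Next set every unrecorded health status to $h^*$ and every coordinate of $\xi$ to one. A new visit of an untreated subject now starts treatment in a week without a study visit. By condition 1, the resulting record is incomplete. Hence $\Gamma_{\bar a}=\Gamma^0_{\bar a}$ on complete records. Setting $y=0$ on all incomplete records attains the first inequality, and setting $y=1$ attains the second. □

For these regimes, (8) answers the bias question of [1]. If an analysis that imposes NNV converges to $\theta^{\rm NNV}$, its possible biases are exactly $\theta^{\rm NNV}-\Theta$. The length of this interval is $1-E(N)$, the amount by which the mean weight falls short of one.

*Running example:* Consider starting HAART at the first visit with a CD4 count below 350. Suppose the target retains each study visit with probability $q$, and adds a visit in any other week with probability at most $\varepsilon$. For a given subject, let $m$ count the weeks without a visit, and let $r$ count the visits with CD4 below 350, both strictly before HAART starts. Then:

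- $\Gamma^0=(1-\varepsilon)^m(1-q)^r$ if the subject never starts.
- $\Gamma^0=(1-\varepsilon)^m(1-q)^rq$ if the subject starts at a count below 350 and remains on treatment.
- $\Gamma^0=0$ otherwise.

No sum over visit histories is needed.

### 5.2. Special case 2: scheduled or unknown visits

Now let the regime be arbitrary, and suppose that $g_k^-$ and $g_k^+$ take only the values 0 and 1. In each week a target visit is then required, forbidden or unrestricted. This covers fixed schedules, adaptive schedules, and complete ignorance of the target visit process.

Let $\eta_{\bar a}(\bar x)=\sup_{\bar u}R_{\bar a}(\bar x,\bar u)$. For $c\in[0,1]$, define $S_{K+1}(\bar a,\bar x;c)=I\{\eta_{\bar a}(\bar x)>c\}$ and, for $k=K,\dots,0$,

$$S_k(\bar a(k-1),\bar x(k);c)=\min\Big\{1,\ \sum_{a(k)}\int S_{k+1}(\bar a(k),\bar x(k+1);c)\,p_{\bar a(k)}(dx(k+1)\mid\bar x(k))\Big\}. \tag{9}$$

**Corollary 5.2**

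Under the assumptions of Theorem 4.1, with bands taking only the values 0 and 1,
$$\theta^+=\int_0^1E[S_0(X(0);c)]\,dc.$$
The same formula, with $1-y$ in place of $y$, gives $1-\theta^-$.

Recursion (9) is Shahn's oracle recursion [7]. What the corollary adds is that extrapolation reduces to an oracle problem with the scores $\eta_{\bar a}$. The proof is in Appendix A.

## 6. ESTIMATION AND LIMITATIONS

For a balanced $\Lambda$, let $\Phi_\Lambda(O)$ be the expression inside the expectation in (2), with $\phi_{\bar a}=\sup_{\bar u}(R_{\bar a}-\Lambda_{\bar a})$. Theorem 4.1 says that $E[\Phi_\Lambda]\ge\theta^+$ for every $\Lambda$, with equality for some $\Lambda$.

When all propensities are positive, $\Phi_\Lambda=\sup_{\bar u}(W\Gamma_{\bar A}Y-W\Lambda_{\bar A})$, and
$$W\Lambda_{\bar A}=\sum_{k=0}^K\{W(k)\Lambda_k-W(k-1)\Lambda_{k-1}\}.$$
At the true unrecorded values, each summand has mean zero by (4) and TR-SR. So $\Phi_\Lambda$ is an augmented inverse probability weighted estimating function [11], evaluated at the most favourable unrecorded values. Here the augmentation determines the width of the bounds.

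Suppose the propensities are known, $\Lambda$ is chosen from an independent sample, and $\Phi_\Lambda$ lies in a known interval of length $b$. By Hoeffding's inequality, the average of $\Phi_\Lambda$ over $n$ independent subjects, plus $b\{\log(1/\alpha)/(2n)\}^{1/2}$, is at least $\theta^+$ with probability at least $1-\alpha$. A poor choice of $\Lambda$ affects the tightness of this limit but not its coverage. Ji, Lei and Spector [12] use duality in the same way for a single treatment decision.

We have not studied efficiency or the effect of estimating the propensities. With finite sample spaces and $g_k^-=g_k^+$, problem (5) is a linear program, but its size is exponential in $K$. The bounds can also be wide when new visits are frequent. Because they are sharp, narrowing them requires further assumptions.

## APPENDIX A

We prove a duality theorem for an arbitrary bounded function of recorded and unrecorded histories. The use of capacities follows Kellerer [13] and Kršek and Pammer [14]. Transfers that sum to zero appear in the matching problem of Carlier and Ekeland [15], and mean-zero penalties for advance information appear in Brown, Smith and Sun [16]. In our problem the prescribed marginals overlap along a tree, and the auxiliary variables may depend on the future.

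Let $x(k)$ and $u(k)$, $0\le k\le K+1$, range over nonempty standard Borel spaces. Let the $\mu_{\bar a}$ be generated by any Borel kernels $p_s$ on the finite treatment tree. Define $\mathscr C$ and balanced families as before.

**Theorem A.1**

For bounded Borel functions $f_{\bar a}(\bar x,\bar u)$,
$$\sup_{Q\in\mathscr C}\sum_{\bar a}E_Q[f_{\bar a}(\bar X_{\bar a},\bar U_{\bar a})]
=\min_{\Lambda\text{ balanced}}\sum_{\bar a}\int\sup_{\bar u}(f_{\bar a}-\Lambda_{\bar a})\,d\mu_{\bar a}.$$

We use three standard facts.

**(F1)** *Minimax theorem* [17]. Let $F(Q,\phi)$ be upper semicontinuous and concave in $Q$ on a compact convex set, and lower semicontinuous and convex in $\phi$ on a convex set. Then $\inf_\phi\sup_QF=\sup_Q\inf_\phi F$.

**(F2)** *Choquet's theorem* [18, Chapter III]. Let $J$ be a monotone real function on all subsets of a compact metric space. Suppose it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then, for every Borel set $B$, $J(B)$ is the supremum of $J$ over compact subsets of $B$.

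**(F3)** *Analytic sets* [19, Chapter 7; 20]. Call $v$ upper semianalytic if every set $\{v>r\}$ is analytic. Bounded functions of this type include the bounded Borel functions, are universally measurable, and are closed under finite sums and under suprema over a coordinate. Two disjoint analytic sets can be separated by a Borel set. A Borel subset of a product admits a universally measurable selection on its projection.

Write $\|\cdot\|$ for the total mass norm of a signed measure. The first lemma is a tree version of the comparison between ordinary and adapted total variation; see [21].

**Lemma A.1**

Let $Q$ be any law of $\{(X_s,U_s)\}_s$, and let $\nu_{\bar a}$ be the law of $\bar X_{\bar a}$ under $Q$. On an enlarged probability space there are variables $X'_s$ such that, for every $\bar a$,
$$\bar X'_{\bar a}\sim\mu_{\bar a},\qquad \mathrm{pr}(\bar X'_{\bar a}\ne\bar X_{\bar a})\le(K+2)\|\mu_{\bar a}-\nu_{\bar a}\|.$$

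*Proof*

The ancestors of $s$ are its proper initial segments. Let $q_s$ be a Borel kernel giving the law of $X_s$ conditional on the values of $X$ at its ancestors. Construct $X'$ down the tree, using independent random numbers, as follows.

- If $X'$ and $X$ agree at all ancestors of $s$, keep $X'_s=X_s$ with probability $\{d(p_s\wedge q_s)/dq_s\}(X_s)$. Otherwise draw $X_s'$ from the normalized measure $(p_s-q_s)^+$.
- If they disagree at some ancestor, draw $X'_s$ from $p_s$ given the primed ancestors.

The densities can be chosen jointly Borel because the spaces are standard Borel.

The primed ancestors depend only on the unprimed ancestors and on independent random numbers. Hence $X_s$ still has law $q_s$ given both sets of ancestors. It follows that $X_s'$ has conditional law $p_s$ given the primed ancestors, so $\bar X'_{\bar a}\sim\mu_{\bar a}$.

Fix an initial segment $s$ of $\bar a$. Let $\mu^-$ and $\nu^-$ be the laws of its primed and unprimed ancestors. The probability that the first disagreement occurs at $s$ is at most
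$$\tfrac12\int\|p_s-q_s\|\,d\mu^-
\le\tfrac12\big(\|\mu^-\otimes p_s-\nu^-\otimes q_s\|+\|\nu^--\mu^-\|\big)
\le\|\mu_{\bar a}-\nu_{\bar a}\|.$$
Summing over the $K+2$ initial segments proves the lemma. □

**Lemma A.2**

Let $v_1,\dots,v_m$ be bounded and upper semianalytic, and let $c$ be bounded and Borel with $\sum_i v_i\le c$. Then there are bounded Borel functions $c_i\ge v_i$ with $\sum_ic_i=c$.

*Proof*

For $m=1$ take $c_1=c$. Otherwise put $v=\sum_{i>1}v_i$. For rational $r$, the analytic sets $\{v_1>r\}$ and $\{c-v<r\}$ are disjoint. Choose a Borel set $B_r$ that contains the first and misses the second. The Borel function $c_1(z)=\sup\{r:z\in B_r\}$ satisfies $v_1\le c_1\le c-v$. Apply induction to $v_2,\dots,v_m$ and $c-c_1$. □

*Proof of Theorem A.1*

Let $V(f)$ denote the left side. For $Q\in\mathscr C$ and balanced $\Lambda$,
$$\sum_{\bar a}E_Q[f_{\bar a}]=\sum_{\bar a}E_Q[f_{\bar a}-\Lambda_{\bar a}]\le\sum_{\bar a}\int\sup_{\bar u}(f_{\bar a}-\Lambda_{\bar a})\,d\mu_{\bar a}.$$
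It remains to find a balanced $\Lambda$ for which the last expression is at most $V(f)$.

By an affine rescaling, assume $0\le f\le1$. Every standard Borel space has a compact metric topology generating its Borel sets, and we fix such topologies. The space $\Omega$ of arrays $\omega=\{(x_s,u_s)\}_s$ is then compact. So is the space $\mathscr Z$ of triples $(\bar a,\bar x,\bar u)$. Write $\omega_{\bar a}$ for the path of $\omega$ along $\bar a$, and set
$$M(f)=\sup_{\omega\in\Omega}\sum_{\bar a}f_{\bar a}(\omega_{\bar a}),\qquad
\mu\phi=\sum_{\bar a}\int\phi_{\bar a}\,d\mu_{\bar a},\qquad C=K+2.$$
For any $f:\mathscr Z\to[0,1]$, measurable or not, define
$$D(f)=\inf\{\mu\phi+M(f-\phi):\ \phi_{\bar a}(\bar x)\text{ Borel},\ |\phi|\le C\}.$$
The functional $D$ is monotone, and $V(f)\le D(f)$ for Borel $f$.

*Step 1: $D(f)=V(f)$ for upper semicontinuous $f$.* Apply (F1) to
$$F(Q,\phi)=\mu\phi+\sum_{\bar a}E_Q[f_{\bar a}-\phi_{\bar a}].$$
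Here $Q$ ranges over all probability measures on $\Omega$, with the weak topology, and $\phi$ ranges over continuous functions with $|\phi|\le C$. We obtain
$$\inf_{\phi\text{ continuous}}\{\mu\phi+M(f-\phi)\}
=\sup_Q\Big\{\sum_{\bar a}E_Q[f_{\bar a}]-C\sum_{\bar a}\|\mu_{\bar a}-\nu_{\bar a}\|\Big\}. \tag{A1}$$
Given $Q$, replace $X$ by the $X'$ of Lemma A.1 and leave $U$ unchanged. The new law is in $\mathscr C$, and $\sum_{\bar a} E[f_{\bar a}]$ changes by at most $C\sum_{\bar a}\|\mu_{\bar a}-\nu_{\bar a}\|$. Hence (A1) is at most $V(f)$. It is also at least $D(f)$, and $D(f)\ge V(f)$. All three quantities are therefore equal.

*Step 2: continuity from above.* Let $f_n\downarrow f$ be upper semicontinuous. For continuous $\phi$, compactness of $\Omega$ gives $M(f_n-\phi)\downarrow M(f-\phi)$. By Step 1, the infima defining $D(f_n)$ and $D(f)$ may be restricted to continuous $\phi$. Interchanging the infima over $n$ and $\phi$ gives $D(f_n)\downarrow D(f)$.

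*Step 3: continuity from below, and attainment.* Let $f_n\uparrow f$ be arbitrary functions with values in $[0,1]$, and put $\delta=\sup_nD(f_n)$. Choose Borel $\phi_n$ with $|\phi_n|\le C$ and
$$\mu\phi_n+M(f_n-\phi_n)\le\delta+1/n.$$
The sequence is bounded in $L^2(\bigoplus_{\bar a}\mu_{\bar a})$. By Mazur's lemma, there are convex combinations $\tilde\phi_n$ of $\{\phi_m:m\ge n\}$ that converge almost everywhere. Since $M$ is monotone and convex,
$$\mu\tilde\phi_n+M(f_n-\tilde\phi_n)\le\delta+1/n.$$

Define $\phi=\limsup_n\tilde\phi_n$ at every point. Then $\mu\tilde\phi_n\to\mu\phi$ by bounded convergence. For every $\omega$,
$$\sum_{\bar a}(f_{\bar a}-\phi_{\bar a})(\omega_{\bar a})
=\sum_{\bar a}\liminf_n\,(f_{n,\bar a}-\tilde\phi_{n,\bar a})(\omega_{\bar a})
\le\liminf_nM(f_n-\tilde\phi_n).$$
Thus $\mu\phi+M(f-\phi)\le\delta$, and so $D(f)=\delta$. Taking $f_n=f$ shows that the infimum defining $D(f)$ is attained.

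*Step 4: $D(f)=V(f)$ for Borel $f$.* For $B\subset\mathscr Z\times[0,1]$, let $f_B(z)=\sup\{t:(z,t)\in B\}$, with $\sup\emptyset=0$. Put $J(B)=D(f_B)$.

If $B_n\uparrow B$, then $f_{B_n}\uparrow f_B$. If the $B_n$ are compact and decrease to $B$, then the $f_{B_n}$ are upper semicontinuous and decrease to $f_B$. By Steps 2 and 3, $J$ satisfies the hypotheses of (F2). Take $B=\{(z,t):t\le f(z)\}$. With $B'$ ranging over compact subsets of $B$, Step 1 gives
$$D(f)=\sup_{B'}D(f_{B'})=\sup_{B'}V(f_{B'})\le V(f).$$

*Step 5: construction of $\Lambda$.* Let $\phi$ attain $D(f)$. Add the constant $M(f-\phi)/|\mathscr A|^{K+1}$ to every $\phi_{\bar a}$. Then $\phi$ is still bounded and Borel, and
$$M(f-\phi)=0,\qquad\mu\phi=V(f).$$
Set $w_{K+1}=f-\phi$ and, for $k=K,\dots,0$, define
$$v_k=\sup_{x(k+1),\,u(k+1)}w_{k+1},\qquad w_k=\sum_{a(k)}v_k.$$
These functions are bounded and upper semianalytic. Coordinates on different branches of the tree can be chosen separately, so $\sup w_0=M(f-\phi)=0$. Hence $w_0\le\Lambda_{-1}=0$.

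Suppose we have a bounded Borel function $\Lambda_{k-1}\ge w_k$. Apply Lemma A.2 to the functions $v_k$ indexed by $a(k)$. It gives bounded Borel functions $\Lambda_k$ of $(\bar a(k),\bar x(k),\bar u(k))$ such that
$$\sum_{a(k)}\Lambda_k=\Lambda_{k-1},\qquad \Lambda_k\ge v_k\ge w_{k+1}.$$
By induction, $\Lambda=\Lambda_K$ is balanced and $\Lambda\ge f-\phi$. Therefore $\sup_{\bar u}(f_{\bar a}-\Lambda_{\bar a})\le\phi_{\bar a}$. Integrating and summing over $\bar a$ gives at most $\mu\phi=V(f)$. □

*Proof of Corollary 5.2*

Suppose $\Gamma_{\bar a}(\bar x,\bar u)>0$. Choose a $\bar t$ whose term in (3) is positive, and reset $\xi(k;\bar t(k-1))=t(k)$ for all $k$. Each band is $\{0\}$, $\{1\}$ or $[0,1]$, so that term now equals one. It follows that the supremum defining $\eta_{\bar a}$ is attained. By (F3), we may replace $\eta_{\bar a}$ by a Borel function equal to it almost everywhere.

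Since the $\Gamma_{\bar a}$ sum to one, $\sum_{\bar a}R_{\bar a}\le\max_{\bar a}\eta_{\bar a}(\bar X_{\bar a})$ almost surely. Conversely, given all the records, select a maximizing $\bar a$. Then use (F3) to select $\bar U_{\bar a}$ with $R_{\bar a}=\eta_{\bar a}$. All other terms are nonnegative, so Lemma 3.1 gives
$$\theta^+=\sup_{Q\in\mathscr C}E_Q\Big[\max_{\bar a}\eta_{\bar a}(\bar X_{\bar a})\Big].$$

The remainder follows [7, 8]. We give the details because the scores have atoms. For $s=\bar a(k-1)$, let $M_s$ be the largest score among the extensions of $s$. The union bound and backward induction show that, under every $Q\in\mathscr C$, the conditional probability of $M_s>c$ given the record up to $s$ is at most $S_k$. We construct a law that attains this bound for all $c$ at once.

Fix $s$ and its record. For each $a$, draw $X_{sa}$ from $p_{sa}$, and draw its descendants from the law already constructed by induction. Call the law of this block $Q_a$. Then $G_a(c)=Q_a(M_{sa}>c)$ is the term for $a$ in (9). Let
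$$\tau=\inf\Big\{c\ge0:\sum_aG_a(c)\le1\Big\}.$$
We have $\sum_aQ_a(M_{sa}>\tau)\le1\le\sum_aQ_a(M_{sa}\ge\tau)$. So there is a $\kappa\in[0,1]$ for which the measures
$$Q_a'=\{I(M_{sa}>\tau)+\kappa I(M_{sa}=\tau)\}\,Q_a$$
have total mass one.

Choose an index $a$ with probability $\|Q_a'\|$, and draw its block from the normalized $Q'_a$. Draw each other block $b$ from the normalized $Q_b-Q_b'$. Every block then has its required law. The chosen block has score above $c$ with probability $\min\{1,\sum_aG_a(c)\}=S_k$, so $M_s$ attains the bound.

These operations are Borel in the record, which completes the induction. Integrating over $X(0)$ and $c$ gives $\theta^+$. The argument with $1-y$ in place of $y$ is identical. □
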